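# Kernel Bayes' Rule under Weak Predictive Correlation: Posterior Means Are Nearly U-Statistics of Bounded Order

Claude

*Autonomous unpublished manuscript*

## Abstract

A structure theorem is established for Bayesian inference from $m$ conditionally i.i.d. observations. The prior, likelihood and observation space are arbitrary, subject to one condition: after any history of fewer than $2m$ observations, two future observations have maximal correlation at most $\kappa/m$. The posterior mean of any quantity with unit second moment is then within mean squared error $\varepsilon$ of a U-statistic of order $O_\kappa(\log^2(1/\varepsilon))$. This order does not depend on $m$ or on the dimension, and its dependence on $\varepsilon$ is optimal. Suppose also that the alphabet is finite and that every possible sequence of $k$ symbols has probability at least $\tau^k$. Then kernel Bayes' rule, with one fixed kernel on datasets, attains error $\varepsilon$ on average over the data from $(2m/\tau)^{O_\kappa(\log^2(1/\varepsilon))}$ simulations. In the worst case over this class, every method needs $m^{\Omega(\log(1/\varepsilon))}$ simulations, and every method that averages prior draws with nonnegative weights needs $e^{\Omega(m)}$.

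## 1 Introduction

Kernel mean embeddings turn operations on probability distributions into linear algebra on samples. Fukumizu, Song and Gretton [9] extended this approach to Bayesian inference. Their kernel Bayes' rule (KBR) computes a posterior from simulated pairs of parameters and data, and never evaluates a density. In their experiments it withstood high dimension better than density estimation, and was more accurate than approximate Bayesian computation (ABC) at equal cost. Their consistency theorem does not explain these findings. It fixes the model and lets the number of simulations grow, with constants that could be exponential in the size of the data.

We ask when Bayes' rule for a large dataset can be learned from polynomially many simulations, without knowledge of the prior, the likelihood or any summary statistic. Our answer is a condition on the posterior predictive distribution. Let the $m$ observations be i.i.d. given an unknown $X$. Suppose that, after any history of fewer than $2m$ observations, two future observations have maximal correlation at most $\kappa/m$. This covers well-conditioned high-dimensional regression and random measurements of weakly dependent fields. The data may still carry order $m$ bits about $X$.

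Under this condition we prove the following.

- Every posterior mean is, up to mean squared error $\varepsilon$, an average over small subsets of the data. The subsets have size $O_\kappa(\log^2(1/\varepsilon))$, whatever $m$ and the dimension are (Theorem 1).
- On an alphabet of $q$ symbols, the law of $O_\kappa(\log^2(mq/\varepsilon))$ observations determines the law of all $m$ to within $\varepsilon$, among models satisfying the condition (Corollary 2).
- On finite alphabets with a polynomial lower bound on symbol probabilities, KBR reaches any fixed mean squared error in polynomial time (Theorem 4). If the condition holds only with high enough probability, KBR still matches the Bayes risk for a slightly smaller sample (Theorem 5).

Lower bounds show that the exponent in Theorem 5 has the optimal order in $\varepsilon$ among all methods. For Theorem 4, a factor $\log(1/\varepsilon)$ separates our upper and lower exponents.

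Existing rates for KBR rest on range conditions for covariance operators [9, 15]. Rates for ABC deteriorate with the dimension of the summary statistic [3], and its efficiency theory assumes a good summary of fixed dimension [13]. Importance sampling has a cost exponential in a Kullback–Leibler divergence [5].

Closer to the present work is the study of low-degree estimators [14] and of polynomial approximation in high dimension [4]. Dimension-free approximation rates were recently obtained for strongly log-concave measures [16] and under Gaussian smoothing [17, Appendix H]. The latter argument, attributed there to Chandrasekaran et al., builds on the heat-flow monotonicity of [12]. Higher-order noise sensitivity gives piecewise approximations of polylogarithmic degree for Gaussian mixtures [10]. These arguments rely on Gaussian noise or log-concavity, and we know of no earlier bound of this kind for general likelihoods.

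In place of the heat flow we delete observations. The one-step inequality we use is the local-to-global inequality of [1, 11], which underlies spectral independence [2]; see [7] for level decompositions under stronger expansion. The main new steps are a jackknife inequality of every order for posterior means, and an extrapolation from subsamples to the full posterior.

## 2 U-statistic expression of Bayes' rule

### 2.1 Exchangeable observations and predictive correlation

Let $\mathcal X$ and $\mathcal Y$ be standard Borel spaces. Let $X\sim\Pi$, and given $X=x$ let $Y_1,Y_2,\dots$ be i.i.d. with law $P_x$. Write $[m]=\{1,\dots,m\}$ and $Y_A=(Y_i)_{i\in A}$.

The quantity of interest is $F=F(X)$, with values in a separable Hilbert space $\mathcal H$ and $E\|F\|^2\le1$. Its posterior mean and Bayes risk are
$$f_j=E[F\mid Y_{[j]}],\qquad R_j=E\|F-f_j\|^2 .$$
The choice $F=k_{\mathcal X}(\cdot,X)$ gives the kernel mean of the posterior.

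For a history $y$ of length $j$, define the *predictive correlation*
$$\rho(y)=\sup_a\frac{\operatorname{Var}\left(\int a\,dP_X\mid y\right)}{\operatorname{Var}(a(Y_{j+1})\mid y)},\tag{1}$$
where $a$ ranges over square-integrable real functions and $0/0=0$. The numerator equals $\operatorname{Cov}(a(Y_{j+1}),a(Y_{j+2})\mid y)$, so $\rho(y)\in[0,1]$ is the maximal correlation of two future observations. It is also the largest share of predictive variance that is due to uncertainty about $X$. Our assumption is:

**(A)** For some $\kappa\ge1$, $\ \rho(Y_{[j]})\le\kappa/m$ almost surely for every $0\le j<2m$.

Throughout, $0<\varepsilon\le1/2$, and $C$ denotes absolute constants that may differ between statements. All proofs not given in the text are in the Supplementary material.

### 2.2 Posterior means as U-statistics

For a symmetric function $u:\mathcal Y^D\to\mathcal H$, the U-statistic of order $D$ is
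$$Uu=\binom mD^{-1}\sum_{T\subset[m],\,|T|=D}u(Y_T).$$

**Theorem 1.** *Assume (A), and let*
$$D=\min\left\{m,\ \left\lceil C\kappa e^{\kappa}\big(\kappa+\log(1/\varepsilon)\big)^2\right\rceil\right\}.$$
*There is a symmetric function $u$ of $D$ observations such that*
$$E\|f_m-Uu\|^2\le\varepsilon,\qquad (E\|u(Y_{[D]})\|^2)^{1/2}\le 2m^{D/2}/\varepsilon .$$
*It can be chosen to depend on the model only through the laws of $(F,Y_{[D]})$ and $Y_{[2D]}$.*

No smoothness is asked of $F$, the prior or the likelihood. The last sentence says that the Bayes rule for a large dataset is already encoded in very small ones. Applied to prediction of the next observation, it gives the following.

**Corollary 2.** *Let $\mathcal Y$ have $q$ elements, and let two models satisfy (A). If they give the same law to the first $\lceil C\kappa e^\kappa(\kappa+\log(mq/\varepsilon))^2\rceil$ observations, then their laws of $Y_{[m]}$ are within $\varepsilon$ in $\ell^1$.*

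The square of the logarithm in Theorem 1 is necessary.

**Proposition 3.** *There are models with binary observations, one for each $m\ge2$, with $|F|=1$ and satisfying (A) with $\kappa=1$, that have the following property. For infinitely many $D$, every U-statistic of order $D$ has $E|f_m-Uu|^2\ge\frac12e^{-4\sqrt D}$ once $m$ is large enough.*

### 2.3 Simulation cost of KBR

To bound the number of simulations we add a second assumption.

**(B)** $\mathcal Y$ has $q\le1/\tau$ elements, and for $k\le m$ every sequence of $k$ symbols has probability either zero or at least $\tau^k$.

Put $Q=2m/\tau$. Let $p_{\mathbf y}\in\mathbb R^q$ be the empirical distribution of a dataset $\mathbf y\in\mathcal Y^m$. On datasets we use the kernel
$$k_{\mathcal Y}(\mathbf y,\mathbf y')=\exp\big(\langle p_{\mathbf y},p_{\mathbf y'}\rangle-1\big),$$
of the type studied in [6]. Let $k_{\mathcal X}$ be any measurable kernel with separable RKHS $\mathcal H$ and $k_{\mathcal X}(x,x)\le1$, and take $F=k_{\mathcal X}(\cdot,X)$.

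Figure 1 is the estimator of [9, Eq. (11)]. Its first-stage weights are taken uniform, because the simulations come from the prior. Its running time is polynomial in $n$, $m$ and $q$.

> **Input:** independent simulations $(X_i,\mathbf Y_i)_{i=1}^n$ of $(X,Y_{[m]})$; an observed dataset $\mathbf y$.
>
> 1. Set $G=(k_{\mathcal Y}(\mathbf Y_i,\mathbf Y_j))$, $\ \mathbf k=(k_{\mathcal Y}(\mathbf Y_i,\mathbf y))$, $\ \Lambda=I/n$ and $\delta_n=n^{-1/5}$.
> 2. Compute $w=\Lambda G\big((\Lambda G)^2+\delta_nI\big)^{-1}\Lambda\mathbf k$.
>
> **Output:** $\hat f(\mathbf y)=\sum_iw_i\,k_{\mathcal X}(\cdot,X_i)$.

*Figure 1: KBR for exchangeable data.*

Expectations below are over the simulations and an independent test pair $(X,Y_{[m]})$. The guarantees are thus averages over the observed data.

**Theorem 4.** *Assume (A) and (B). If $n\ge Q^{C\kappa e^\kappa(\kappa+\log(1/\varepsilon))^2}$, then $E\|\hat f-f_m\|^2\le\varepsilon$.*

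The algorithm does not use $\kappa$, $\tau$ or $\varepsilon$. The next result allows exceptional histories, and has a smaller exponent in $\varepsilon$.

**Theorem 5.** *Assume (B). Let $\kappa\ge1$, $0<\eta<1$ and $n_*=Q^{C\eta^{-1}e^\kappa\log(1/\varepsilon)}$. Suppose that*
$$P\big(\rho(Y_{[j]})>\kappa/m\big)\le1/n_*\qquad(0\le j<m).$$
*If $n\ge n_*$, then $E\|\hat f-F\|^2\le R_{\lfloor(1-\eta)m\rfloor}+\varepsilon$.*

Both theorems extend to the two-stage form of KBR. Suppose the $X_i$ are drawn from another law $P_X$, and that $d\Pi/dP_X$ lies in $\mathcal H$ with norm at most $B$; this is the condition on the prior in [9]. Let $\hat m_\Pi$ be the empirical kernel mean of $n$ draws from $\Pi$, and let $G_X$ be the Gram matrix of the $X_i$. Take
$$\Lambda=\operatorname{Diag}(\mu),\qquad \mu=(G_X+\sqrt n\,I)^{-1}(\hat m_\Pi(X_i))_{i=1}^n .$$
The conclusions then hold with the required $n$ multiplied by $B^{20}$.

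## 3 Bayesian inference under weak predictive correlation

We now verify the assumptions in several settings.

**Models on which Langevin sampling mixes.** Let $X\in\mathbb R^d$. Suppose that the prior, and every posterior from fewer than $2m$ observations, satisfies a Poincaré inequality with constant $C_P$. Suppose also that the likelihood is regular, with Fisher information at most $LI$ per observation.

The Cauchy–Schwarz inequality gives $|\nabla_x\int a\,dP_x|^2\le L\operatorname{Var}_{P_x}(a)$. Hence $\rho\le C_PL$, and (A) holds with the condition number $\kappa=\max(1,mC_PL)$.

An example is logistic regression with prior $N(0,I_d)$, where each observation is a uniformly chosen row index of an $r\times d$ matrix $A$ together with a binary response. The posteriors are 1-strongly log-concave, so $C_P\le1$, and $L=\|A\|^2/(4r)$. Jensen's inequality gives (B) with $\tau=e^{-\|A\|}/(2r)$. When $m=r$ and $\|A\|$ is bounded, KBR therefore reaches any fixed accuracy with polynomially many simulations, for every $d$.

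**Dependent data.** Let the simulator output a discrete vector $V=(V_1,\dots,V_r)$. Suppose it is spectrally independent [2], in the sense that, conditionally on any values of any set of coordinates,
$$\operatorname{Var}\Big(\sum_ia_i(V_i)\Big)\le\kappa_0\sum_i\operatorname{Var}(a_i(V_i))\quad\text{for all }a_1,\dots,a_r.$$
Include $V$ in $X$, and put $Y_j=(i_j,V_{i_j})$ with independent uniform indices $i_j$. Then $\int a\,dP_X=r^{-1}\sum_ia(i,V_i)$, so $\rho\le\kappa_0/r$.

Taking $m=\lceil r\log(1/\eta)\rceil$ reveals all but an expected fraction $\eta$ of the coordinates, and the target is the posterior given those revealed. Assumption (B) holds with $\tau=b/r$ if each coordinate has at most $1/b$ values and all its nonzero conditional probabilities are at least $b$.

**Nonparametric priors.** For a Dirichlet process with total mass $\alpha$, conjugacy gives $\rho=1/(\alpha+j+1)$ after $j$ observations. Theorem 1 applies to every square-integrable functional of the random measure, with $\kappa=\max(1,m/\alpha)$.

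**Continuous observations.** Let $\mathcal Y=[0,1]^p$, assume (A), and suppose that every log density $\log p_x(\cdot)$ is $L$-Lipschitz in the supremum norm. Bin the observations into cubes of side $1/b$, with $b=\lceil16\kappa mL/\sqrt\varepsilon\rceil$.

After fewer than $2m$ observations, the binned posterior has density between $e^{-\xi}$ and $e^{\xi}$ relative to the exact one, where $\xi=4mL/b$. Each variance in (1) changes by at most a factor $e^\xi$, so (A) holds for the binned model with $\kappa+1$. Also (B) holds with $\tau=e^{-L}b^{-p}$, and a posterior kernel mean moves by at most $e^\xi-1\le\sqrt\varepsilon$. Theorem 4 thus gives a polynomial cost for fixed $p$, $L$, $\kappa$ and $\varepsilon$.

**Hierarchical priors and model choice.** At $j=0$, assumption (A) asks that the prior be worth about $m/\kappa$ observations in every direction. A diffuse hyperparameter violates this, but it can be handled by conditioning, at quasi-polynomial cost.

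**Corollary 6.** *Let $\Pi=\sum_{\theta=1}^K\pi_\theta\Pi_\theta$ with known weights. Suppose that each component can be simulated and satisfies (A) and (B). From*
$$K\,Q^{C\kappa e^\kappa(\kappa+\log(Q/\varepsilon))^2}$$
*simulations one can compute estimates $\hat p_\theta$ of the marginal likelihoods $p_\theta$ on $\mathcal Y^m$, and an estimate $\tilde f$ of the posterior kernel mean under $\Pi$, such that $E\|\hat p_\theta-p_\theta\|_1\le\varepsilon$ and $E\|\tilde f-f_m\|\le3\varepsilon$.*

## 4 Comparisons

### 4.1 Methods with nonnegative weights

The KBR weights may be negative. This freedom accounts for an exponential saving.

**Proposition 7.** *Let $X$ be uniform on $\{\pm1\}^m$, let $Y_j=(i_j,X_{i_j})$ with uniform indices, and let $k_{\mathcal X}(x,x')=\langle x,x'\rangle/m$. This model satisfies (A) and (B) with $\kappa=1$ and $\tau=1/(2m)$. Every estimate $\hat f=\sum_iw_ik_{\mathcal X}(\cdot,X_i)$, formed from $n$ prior draws with data-dependent weights $w_i\ge0$ summing to one, has*
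$$E\|\hat f-f_m\|^2\ge1-e^{-1}-2\sqrt{2(\log n)/m}.$$

This covers rejection ABC with any summary statistic and tolerance, and self-normalized importance sampling from the prior with the exact likelihood. It does not cover regression adjustment or sequential proposals.

### 4.2 Arbitrary simulation-based methods

**Theorem 8.** *Fix $\kappa\ge1$, $0\le\eta\le1/2$ and $\varepsilon\le1/16$, and put*
$$k=\left\lfloor\tfrac14e^{(1-\eta)\kappa}\log(1/\varepsilon)\right\rfloor .$$
*There is $c=c(\kappa,\eta,\varepsilon)>0$ such that the following holds for all large $m$. For every estimator $\hat f$ based on $n\le cm^k$ simulations, there is a model with $|F|=1$, satisfying (A) and (B) with $\tau=1/(2m)$, on which*
$$E|\hat f-F|^2>R_{\lfloor(1-\eta)m\rfloor}+\varepsilon .$$

For fixed $\kappa$ and $0<\eta\le1/2$, with $\tau=1/(2m)$, the simulation cost of the goal in Theorem 5 is therefore $m^{\Theta(\log(1/\varepsilon))}$, and KBR attains it. For $\eta=0$ the conclusion reads $E|\hat f-f_m|^2>\varepsilon$. This shows that the factor $e^\kappa$ in the exponent of Theorem 4 is also necessary.

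## 5 Conclusion

When predictive correlations are of order $1/m$, posterior means are nearly U-statistics of bounded order. On finite alphabets satisfying (B), KBR finds them from polynomially many simulations, whereas reweighting prior draws with nonnegative weights can require exponentially many. The exponents are large, so the result concerns scaling with $m$ and does not give practical sample sizes. It remains open whether some other method can reach the exact posterior mean with exponent $O_\kappa(\log(1/\varepsilon))$, and whether comparable guarantees hold uniformly in time for the KBR filter.

## Supplementary material

Write $\rho_*=\kappa/m$. We use $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle_2$ for the $L^2$ norm and inner product of $\mathcal H$-valued random variables, and $\operatorname{Var}h=E\|h-Eh\|^2$.

### S.1 Deleting one observation

Let $h$ be a symmetric square-integrable function of $Y_{[N]}$. Put
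$$h_k=E[h\mid Y_{[k]}],\qquad\varphi_k=\|h_k\|_2^2,\qquad s_k=k\,(1-\varphi_{k-1}/\varphi_k)\quad\text{when }\varphi_k>0.$$
The sequence $\varphi_k$ is nondecreasing.

**Lemma 9.** *Let $\rho_*<1$, and suppose $P(\rho(Y_{[j]})>\rho_*)\le\zeta$ for all $j\le N-2$. Put $\beta=\zeta\|h\|_\infty^2$, with $\beta=0$ if $\zeta=0$.*

*(a) If $\zeta=0$, then*
$$\operatorname{Var}h\le(1-\rho_*)^{-N}\sum_{i=1}^NE\operatorname{Var}(h\mid Y_{[N]\setminus i}).$$

*(b) Let $N=m$, $1\le D\le m$, $\omega>0$ and $\varphi_D\le\omega$. Then for every $\ell\le m$,*
$$\varphi_\ell\le\omega m^D+\varphi_m\,e^{-s(m-\ell)/m},\qquad s=D(1-\rho_*)^m-m^2\beta/\omega .$$

Part (a) is the local-to-global form [1, 11] of the Efron–Stein inequality [8]. It also applies conditionally on a history, with the posterior as the new prior.

*Proof.* For $1\le k<N$, let
$$H=\frac1{k+1}\sum_{i=1}^{k+1}h_k(Y_{[k+1]\setminus i}).$$
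By exchangeability, $\langle H,h_{k+1}\rangle_2=\varphi_k$. Hence $\varphi_k^2\le\varphi_{k+1}\|H\|_2^2$.

Two distinct terms of $H$ share $k-1$ observations. Condition on these, and apply (1) to each coordinate of $h_k$. The inner product of the two terms is then at most $\varphi_{k-1}+\rho_*(\varphi_k-\varphi_{k-1})+\beta$, where $\beta$ accounts for the exceptional histories. Therefore
$$\|H\|_2^2\le\varphi_k-\frac k{k+1}\big[(1-\rho_*)(\varphi_k-\varphi_{k-1})-\beta\big].$$
When $\varphi_k>0$, the two bounds combine to give
$$s_{k+1}\ge(1-\rho_*)s_k-k\beta/\varphi_k.\tag{2}$$

For (a), center $h$ and assume $h\ne0$. The first $k$ with $\varphi_k>0$ has $s_k=k\ge1$. By (2), $s_N\ge(1-\rho_*)^N$. This is the claim, because the sum in (a) equals $N(\varphi_N-\varphi_{N-1})$.

For (b), we may assume $s>0$. Put $b_k=\omega\binom kD$, and let $k_0$ be the first $k\in\{D+1,\dots,m\}$ with $\varphi_k>b_k$. If there is no such index, or if $\ell<k_0$, then $\varphi_\ell\le\omega m^D$.

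Otherwise,
$$\frac{\varphi_{k_0-1}}{\varphi_{k_0}}\le\frac{b_{k_0-1}}{b_{k_0}}=1-\frac D{k_0},$$
so $s_{k_0}\ge D$. For $k\ge k_0$ we have $\varphi_k\ge\omega$, and (2) gives $s_k\ge s$. Hence
$$\varphi_\ell/\varphi_m=\prod_{k=\ell+1}^m(1-s_k/k)\le e^{-s(m-\ell)/m}.\qquad\square$$

### S.2 A jackknife inequality of every order

For $T\subset[m]$, define the iterated leave-out difference and its total energy by
$$\Delta_T=\sum_{R\subset T}(-1)^{|R|}E[F\mid Y_{[m]\setminus R}],\qquad J_k=\sum_{|T|=k}\|\Delta_T\|_2^2 .$$

**Lemma 10.** *Under (A), $J_k\le k!\,(8\kappa)^k$ for $0\le k\le m/(4\kappa)$.*

*Proof.* The case $k=0$ is clear, so let $k\ge1$. Put $M=\lfloor m/(2\kappa)\rfloor$. Then $M\ge k$, and for $N\le M$ the constant in Lemma 9(a) is at most $(1-N\rho_*)^{-1}\le2$.

We first prove an auxiliary bound. Condition on a history of length $j$, and let $Z_1,\dots,Z_N$ be the next observations, where $N\le M$ and $j+N\le2m$. For a symmetric square-integrable function $h$ of $l\le N$ observations, put
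$$A_T=\sum_{R\subset T}(-1)^{l-|R|}E[h(Z_T)\mid Z_R]\qquad(T\subset[N],\ |T|=l).$$
We claim that, for almost every history,
$$E\Big\|\sum_{|T|=l}A_T\Big\|^2\le2^l\,l!\binom Nl\,E\|h\|^2.\tag{3}$$

We use induction on $l$. The case $l=0$ is an equality. For $l\ge1$, the sum is symmetric in $Z_1,\dots,Z_N$ and has mean zero. Apply Lemma 9(a). In the $i$-th conditional variance, discard every term with $i\notin R$, since it does not depend on $Z_i$. The left side of (3) is thus at most
$$2\sum_{i=1}^NE\Big\|\sum_{T\ni i}\ \sum_{R:\,i\in R\subset T}(-1)^{l-|R|}E[h(Z_T)\mid Z_R]\Big\|^2 .$$
Given $Z_i$, the inner expression has the form in (3), with parameters $N-1$ and $l-1$, the function $h(Z_i,\cdot)$, and the history extended by $Z_i$. By induction, the last display is at most
$$2N\cdot2^{l-1}(l-1)!\binom{N-1}{l-1}E\|h\|^2=2^l\,l!\binom NlE\|h\|^2 .$$
This proves (3).

Now condition on $Y_{[m-k]}$, take $N=M$ and $l=k$, and choose
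$$h(Z_{[k]})=\sum_{R\subset[k]}(-1)^{k-|R|}E[F\mid Z_R].$$
This is $\Delta_T$ for $T=\{m-k+1,\dots,m\}$. Conditional expectations are self-adjoint, so $E\langle F,A_T\rangle=E\|h\|^2$ for every $T\subset[M]$ of size $k$. Summing over $T$, and using Cauchy–Schwarz and (3), we obtain
$$E\|h\|^2\le2^k\,k!\binom Mk^{-1}E\|F\|^2 .$$
Average over the history. By exchangeability,
$$J_k\le2^k\,k!\,\frac{\binom mk}{\binom Mk}\le k!\Big(\frac{2m}{M-k+1}\Big)^k\le k!\,(8\kappa)^k.\qquad\square$$

### S.3 Proof of Theorem 1

Put $L=\kappa+\log(1/\varepsilon)$ and take $C=5000$. If $D=m$, choose $u=f_m$. Otherwise $m>5000\kappa e^\kappa L^2\ge2\kappa^2$, and so
$$\Gamma:=(1-\rho_*)^{-m}\le e^{\kappa+\kappa^2/m}\le2e^\kappa .$$

**Step 1: choice of $u$.** Regard $U$ as an operator between the $L^2$ spaces of symmetric functions of $D$ and of $m$ observations. Its adjoint is $U^*h=h_D$. Define
$$\lambda=\frac{\varepsilon^2}{16\,m^{D}},\qquad u=(U^*U+\lambda I)^{-1}U^*f_m,\qquad h=f_m-Uu .$$
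Then $\|u\|_2\le1/(2\sqrt\lambda)=2m^{D/2}/\varepsilon$. Since $U^*h=\lambda u$, we also have
$$\varphi_D\le\lambda,\qquad\langle h,Uu\rangle_2\ge0,\qquad\|h\|_2^2\le\langle h,f_m\rangle_2,\qquad\|h\|_2\le1.\tag{4}$$
The quadratic form of $U^*U$ is an average of terms that involve at most $2D$ observations, and $U^*f_m=E[F\mid Y_{[D]}]$. This proves the last assertion of the theorem. It remains to show that $\langle h,f_m\rangle_2\le\varepsilon$.

**Step 2: extrapolation from a subsample.** Put
$$k=\lceil7L\rceil,\qquad\theta=\frac1{8e\kappa k},\qquad t=\frac\theta{1+\theta}.$$
Then $k\le8L\le m/(4\kappa)$, and Lemma 10 gives $\theta^jJ_j\le e^{-j}$ for $j\le k$.

Let $S\subset[m]$ contain each index with probability $1-t$, independently of one another and of the data. Define
$$c_i=\frac{\mathbf 1\{i\in S\}}{1-t}-1,\qquad c_T=\prod_{i\in T}c_i,\qquad W=\sum_{|T|<k}c_T\Delta_T .$$
The $c_i$ are independent, with mean zero and variance $\theta$. Hence
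$$E[W\mid Y_{[m]}]=f_m,\qquad\|W\|_2^2=\sum_{j<k}\theta^jJ_j\le2 .$$

We show that $W$ is almost a function of the subsample. If $i\notin S$, then $c_i=-1$, and
$$W=\sum_{T\not\ni i,\ |T|<k}c_T\,(\Delta_T-\Delta_{T\cup i})+B_i,\qquad B_i=\sum_{T\not\ni i,\ |T|=k-1}c_T\,\Delta_{T\cup i}.$$
The first sum does not depend on $Y_i$, because
$$\Delta_T-\Delta_{T\cup i}=\sum_{R\subset T}(-1)^{|R|}E[F\mid Y_{[m]\setminus(R\cup i)}].$$

Given $(S,Y_S)$, the variable $W$ is symmetric in the remaining observations. Let $\bar W=E[W\mid S,Y_S]$. Lemma 9(a) and the orthogonality of the $c_T$ give
$$\|W-\bar W\|_2^2\le\Gamma\sum_{i=1}^mE\big[\mathbf 1\{i\notin S\}\|B_i\|^2\big]=\Gamma\,t\,\theta^{k-1}kJ_k\le\Gamma ke^{-k}\le2e^{\kappa-k/2}\le\frac{\varepsilon^2}4.\tag{5}$$

**Step 3: the residual is nearly invisible from the subsample.** Apply Lemma 9(b) with $\omega=\lambda$, $\beta=0$ and $s=D/\Gamma$. The variable $m-|S|$ is binomial with parameters $m$ and $t$, and $s\le m$. Therefore
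$$E\varphi_{|S|}\le\lambda m^D+\big(1-t(1-e^{-s/m})\big)^m\le\frac{\varepsilon^2}{16}+e^{-ts/2}.$$
Since $t\ge\theta/2$,
$$\frac{ts}2\ge\frac{De^{-\kappa}}{512\,e\,\kappa L}\ge3L\ge\log\frac{16}{\varepsilon^2}.$$
Hence $E\varphi_{|S|}\le\varepsilon^2/8$.

Finally, $E[h\mid S,Y_S]=h_{|S|}(Y_S)$. By (4) and (5),
$$\|h\|_2^2\le\langle h,f_m\rangle_2=\langle h,W-\bar W\rangle_2+\langle h_{|S|}(Y_S),\bar W\rangle_2\le\frac\varepsilon2+\sqrt{2\,E\varphi_{|S|}}\le\varepsilon.\qquad\square$$

### S.4 Proofs of Theorems 4 and 5

Let $\mathcal H_{\mathcal Y}$ be the RKHS of $k_{\mathcal Y}$.

**Lemma 11.** *Assume (B). For symmetric $u$ of order $1\le D\le m$, the estimator of Figure 1 satisfies*
$$\big(E\|\hat f-f_m\|^2\big)^{1/2}\le\|f_m-Uu\|_2+n^{-1/20}\big(Q^{3D}\|u\|_2+2\big).$$
*For the two-stage form, the same bound holds with $2$ replaced by $1+4B$.*

*Proof.* We first bound the RKHS norm of $Uu$. Set $u=0$ on sequences of probability zero. Then $\|u\|_\infty\le\tau^{-D/2}\|u\|_2$, and there are at most $\tau^{-D}$ sequences.

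The number of ordered $D$-tuples of distinct indices at which $\mathbf y$ reads a given sequence is a product of $D$ factors $mp_{\mathbf y}(a)-j$, with $0\le j<m$. Thus $Uu$ is almost surely a polynomial $g=\sum_\alpha a_\alpha p_{\mathbf y}^\alpha$ of degree at most $D$, with
$$\sum_\alpha\|a_\alpha\|\le(2m)^D\tau^{-3D/2}\|u\|_2 .$$
The expansion $k_{\mathcal Y}(\mathbf y,\mathbf y')=e^{-1}\sum_\alpha p_{\mathbf y}^\alpha p_{\mathbf y'}^\alpha/\alpha!$ gives
$$\|g\|_{\mathcal H\otimes\mathcal H_{\mathcal Y}}\le\sqrt{e\,D!}\,\sum_\alpha\|a_\alpha\|\le Q^{3D}\|u\|_2 .$$

Next, write $\mathbf Y=Y_{[m]}$ and
$$C_{XY}=E[F\otimes k_{\mathcal Y}(\cdot,\mathbf Y)],\qquad C_{YY}=E[k_{\mathcal Y}(\cdot,\mathbf Y)\otimes k_{\mathcal Y}(\cdot,\mathbf Y)].$$
Let $\hat C_{XY}$ and $\hat C_{YY}$ be their empirical versions, weighted by the diagonal of $\Lambda$. Let $e_n$ bound their root mean square errors in operator norm. For uniform weights we may take $e_n=n^{-1/2}$.

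Put $\sigma=\sqrt{\delta_n}=n^{-1/10}$ and
$$\psi(z)=\frac z{z^2+\sigma^2}=\operatorname{Re}\frac1{z+i\sigma}\qquad(z\in\mathbb R).$$
Then $\hat f(\mathbf y)=\hat C_{XY}\,\psi(\hat C_{YY})\,k_{\mathcal Y}(\cdot,\mathbf y)$ by [9, Proposition 4]. Let $f^\sigma$ be the same expression with the population operators.

The operator $\hat C_{YY}$ is self-adjoint even when some weights are negative. The resolvent identity therefore gives
$$\|\psi(\hat C_{YY})-\psi(C_{YY})\|\le\sigma^{-2}\|\hat C_{YY}-C_{YY}\|,\qquad\|\psi(\hat C_{YY})\|\le\sigma^{-1}.$$
Since $\|C_{XY}\|\le1$, the root mean square of $\hat f-f^\sigma$ is at most $2e_n/\sigma^2$.

Let $\iota$ be the inclusion of $\mathcal H_{\mathcal Y}$ in $L^2$ of the law of $\mathbf Y$, and let $\mathcal K=\iota\iota^*$. Acting on each coordinate of $\mathcal H$,
$$f_m-f^\sigma=\sigma^2(\mathcal K^2+\sigma^2I)^{-1}f_m .$$
Split $f_m=(f_m-\iota g)+\iota g$, and use $\sigma^2\sqrt z/(z^2+\sigma^2)\le\sqrt\sigma$ for $z\ge0$. This gives
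$$\|f_m-f^\sigma\|_2\le\|f_m-Uu\|_2+\sqrt\sigma\,\|g\|_{\mathcal H\otimes\mathcal H_{\mathcal Y}},$$
and proves the first assertion.

For the two-stage form, let $\gamma=d\Pi/dP_X$. Let $C_{XX}$ be the uncentered covariance operator of $P_X$, and $\hat C_{XX}$ its empirical version. The kernel mean of $\Pi$ is $C_{XX}\gamma$. The weights are $\mu_i=\hat\gamma(X_i)/n$, where $\hat\gamma=(\hat C_{XX}+n^{-1/2}I)^{-1}\hat m_\Pi$. Hence
$$\frac1n\sum_i|(\hat\gamma-\gamma)(X_i)|\le\|\hat C_{XX}^{1/2}(\hat\gamma-\gamma)\|\le\frac{n^{1/4}}2\big\|\hat m_\Pi-\hat C_{XX}\gamma-n^{-1/2}\gamma\big\| .$$
The right side has root mean square at most $(\frac12+B)n^{-1/4}$. The weights $\gamma(X_i)/n$ give unbiased estimates of both operators, with error at most $Bn^{-1/2}$. So $e_n\le(\frac12+2B)n^{-1/4}$, which proves the second assertion. $\square$

*Proof of Theorem 4.* Apply Theorem 1 with $\varepsilon/4$, and then Lemma 11. Since $Q\ge2$, the stated bound on $n$ makes the second term in Lemma 11 at most $\sqrt\varepsilon/2$. $\square$

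*Proof of Theorem 5.* Put $\ell=\lfloor(1-\eta)m\rfloor$ and
$$D=\min\{m,\lceil15\eta^{-1}e^\kappa\log(1/\varepsilon)\rceil\}.$$
We construct $u$ with $\|u\|_2\le2m^{D/2}/\varepsilon$ and $\|f_m-Uu\|_2\le1$ such that
$$\|f_m-Uu\|_2^2\le R_\ell-R_m+\varepsilon.\tag{6}$$

If $D=m$, take $u=f_m$. Otherwise $m\ge2\kappa^2$, so $\Gamma\le2e^\kappa$. Define $\lambda$, $u$ and $h$ as in Step 1 of S.3; the relations (4) do not use (A). By (B),
$$\|h\|_\infty\le1+\tau^{-D/2}\|u\|_2\le\tau^{-D/2}\lambda^{-1/2}.$$

Apply Lemma 9(b) with $\omega=\lambda$ and $\zeta=1/n_*$. If the constant in $n_*$ is large enough, then
$$m^2\beta/\omega\le m^2\tau^{-D}\lambda^{-2}/n_*\le1 .$$
Thus $s\ge De^{-\kappa}/2-1$, so that $s\eta\ge6\log(1/\varepsilon)\ge\log(16/\varepsilon^2)$. It follows that $\varphi_\ell\le\varepsilon^2/8$. By (4),
$$R_\ell-R_m=\|h+Uu-f_\ell\|_2^2\ge\|h\|_2^2-2\langle h_\ell,f_\ell\rangle_2\ge\|h\|_2^2-\varepsilon,$$
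which is (6).

Finally, $E\|\hat f-F\|^2=R_m+E\|\hat f-f_m\|^2$. Use (6) with $\varepsilon/2$ in place of $\varepsilon$. For $n\ge n_*$ the second term in Lemma 11 is at most $\varepsilon/6$, and the theorem follows. $\square$

### S.5 Proofs of Corollaries 2 and 6

Assumptions (A) and (B) for sample size $m$ imply the same assumptions for each sample size $1\le j\le m$.

Suppose that, for each $j<m$, the predictive probability vector of $Y_{j+1}$ is estimated with mean squared error at most $\varepsilon'$. Project the estimates onto the simplex, which does not increase the error. Multiply them to obtain a law $\hat p$ on $\mathcal Y^m$. Replacing the factors of the true law $p$ one at a time gives
$$E\|\hat p-p\|_1\le m\sqrt{q\varepsilon'}.\tag{7}$$

For Corollary 2, apply Theorem 1 at each sample size $1\le j<m$, with $F=P_X\in\mathbb R^q$ and $\varepsilon'=\varepsilon^2/(4m^2q)$. The function $u$ is determined by $E[F\mid Y_{[D]}]$, which is the predictive law of $Y_{D+1}$, and by the law of $Y_{[2D]}$. With $u=0$ on null sequences, it is therefore the same in both models. So is the law of $Y_1$. By (7), one law $\hat p$ is within $\varepsilon/2$ of both models.

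For Corollary 6, work under each $\Pi_\theta$. Append one extra observation to $X$, which changes neither (A) nor (B), and let $F$ be its indicator vector. Apply Theorem 4 with $\varepsilon'=\varepsilon^2/(m^2q)$, using empirical frequencies for $j=0$. Then (7) gives $\hat p_\theta$.

Let $\hat\pi(\theta\mid\mathbf y)\propto\pi_\theta\hat p_\theta(\mathbf y)$, defined arbitrarily when all terms vanish. The triangle inequality gives
$$E\|\hat\pi(\cdot\mid\mathbf Y)-\pi(\cdot\mid\mathbf Y)\|_1\le2\sum_\theta\pi_\theta E\|\hat p_\theta-p_\theta\|_1\le2\varepsilon .$$
Let $\hat f_\theta$ be the KBR estimate under $\Pi_\theta$ with mean squared error $\varepsilon^2$, projected onto the unit ball. Then $\tilde f=\sum_\theta\hat\pi(\theta\mid\mathbf y)\hat f_\theta$ has expected error at most $3\varepsilon$. $\square$

### S.6 Proofs of the lower bounds

*Proof of Proposition 3.* Let $F=X$ be a uniform sign, and let $Y_j\in\{\pm1\}$ have $E[Y_j\mid X]=X/\sqrt m$. If the current posterior mean is $v$, then
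$$\rho=\frac{(1-v^2)/m}{1-v^2/m}\le\frac1m .$$
Also $f_m=\tanh Z_m$, where $Z_m=\operatorname{artanh}(m^{-1/2})\sum_jY_j$. A U-statistic of order $D$ is a polynomial of degree at most $D$ in $Z_m$.

The variable $Z_m$ converges, with all moments, to $\frac12N(1,1)+\frac12N(-1,1)$. This law has density $e^{-1/2}\cosh z\ge e^{-1/2}$ relative to $N(0,1)$. The least mean squared error at degree $D$ therefore has a limit of at least $e^{-1/2}d_D^2$, where $d_D$ is the distance in $L^2(N(0,1))$ from $\tanh$ to the polynomials of degree $D$.

The normalized Hermite polynomials satisfy, for complex $z$,
$$\frac{|He_k(z)|}{\sqrt{k!}}\le\sum_{j=0}^k\binom kj|z|^j\sqrt{\frac{(k-j)!}{k!}}\le e^{\sqrt k\,|z|}.$$
If $d_D\le e^{-2\sqrt D}$ for all large $D$, the Hermite series of $\tanh$ would converge locally uniformly on $|z|<2$. This contradicts the pole at $i\pi/2$. Since $e^{-1/2}>1/2$, the proposition follows. $\square$

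*Proof of Proposition 7.* The assumptions follow from the example of dependent data in Section 3, with $\kappa_0=1$. The value $E\|f_m\|^2$ is the expected fraction of coordinates seen, which is at least $1-e^{-1}$. The sub-Gaussian maximal inequality gives
$$E\langle\hat f,f_m\rangle=E\langle\hat f,F\rangle\le\frac1mE\max_{i\le n}\langle X_i,X\rangle\le\sqrt{2(\log n)/m}.$$
Expanding $E\|\hat f-f_m\|^2$ proves the claim. $\square$

*Proof of Theorem 8.* Let $r=\lceil m/\kappa\rceil$ and $N=\binom rk$. Let $V$ be uniform on $\{\pm1\}^r$, and put
$$\chi(V)=\Big(\prod_{i\in T}V_i\Big)_{|T|=k}\in\mathbb R^N .$$
Then $|\chi|^2=N$ and $E\chi\chi^\top=I$. For $\vartheta\in\mathbb R^N$, take
$$F=\operatorname{sign}\langle\vartheta,\chi(V)\rangle,\qquad X=(V,F),\qquad Y_j=(i_j,V_{i_j}),$$
with uniform indices. As in Section 3, each such model satisfies (A) and (B) with $\tau=1/(2m)$. We average over $\vartheta\sim N(0,I_N)$.

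Let $\mathsf P$ be the projection onto the span of the vectors $\chi$ of the $n$ simulations. Reveal to the estimator the simulated vectors, $\mathsf P\vartheta$, and the whole test vector $V$. Let $F'$ be obtained from $F$ by resampling $(I-\mathsf P)\vartheta$. The conditional mean of $F$ given this information has second moment
$$E[FF']=E\Big[\frac2\pi\arcsin\frac{|\mathsf P\chi(V)|^2}N\Big]\le\frac{E|\mathsf P\chi(V)|^2}N\le\frac nN .$$
The average risk of every estimator is thus at least $1-n/N$.

Now let $\ell=\lfloor(1-\eta)m\rfloor$. Let $I_\ell$ be the set of indices seen in $\ell$ observations, and put $p=P(T\subset I_\ell)$ for $|T|=k$. The functions $\chi_T(V)\mathbf 1\{T\subset I_\ell\}/\sqrt p$ are orthonormal and depend only on $Y_{[\ell]}$. Bessel's inequality gives
$$R_\ell\le1-p\,|b|^2,\qquad b=E_V[F\chi(V)].$$
Since $E\langle b,\vartheta\rangle=\sqrt{2N/\pi}$, Cauchy–Schwarz gives $E|b|^2\ge2/\pi$. The average excess risk over $R_\ell$ is therefore at least $2p/\pi-n/N$.

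As $m\to\infty$,
$$p\to\big(1-e^{-(1-\eta)\kappa}\big)^k\ge\exp\big(-2ke^{-(1-\eta)\kappa}\big)\ge\sqrt\varepsilon .$$
For large $m$ and $n\le\sqrt\varepsilon\,N/4$, the average excess exceeds $\sqrt\varepsilon/4\ge\varepsilon$, so the excess exceeds $\varepsilon$ for some $\vartheta$. Since $N\ge(m/(\kappa k))^k$, the theorem follows. $\square$

## References

[1] V. L. Alev and L. C. Lau. Improved analysis of higher order random walks and applications. *STOC*, 2020.

[2] N. Anari, K. Liu and S. Oveis Gharan. Spectral independence in high-dimensional expanders and applications to the hardcore model. *FOCS*, 2020.

[3] S. Barber, J. Voss and M. Webster. The rate of convergence for approximate Bayesian computation. *Electronic Journal of Statistics*, 2015.

[4] P. Bizeul and B. Klartag. Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355.

[5] S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Annals of Applied Probability*, 2018.

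[6] A. Christmann and I. Steinwart. Universal kernels on non-standard input spaces. *NIPS*, 2010.

[7] Y. Dikstein, I. Dinur, Y. Filmus and P. Harsha. Boolean function analysis on high-dimensional expanders. *RANDOM*, 2018.

[8] B. Efron and C. Stein. The jackknife estimate of variance. *Annals of Statistics*, 1981.

[9] K. Fukumizu, L. Song and A. Gretton. Kernel Bayes' rule. *NIPS*, 2011.

[10] K. Gatmiry, J. Kelner and H. Lee. Learning mixtures of Gaussians using diffusion models. arXiv:2404.18869.

[11] T. Kaufman and I. Oppenheim. High order random walks: beyond spectral gap. *Combinatorica*, 2020.

[12] B. Klartag and E. Putterman. Spectral monotonicity under Gaussian convolution. arXiv:2107.09496.

[13] W. Li and P. Fearnhead. On the asymptotic efficiency of approximate Bayesian computation estimators. *Biometrika*, 2018.

[14] T. Schramm and A. S. Wein. Computational barriers to estimation from low-degree polynomials. *Annals of Statistics*, 2022.

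[15] L. Xu, Y. Chen, A. Doucet and A. Gretton. Importance weighted kernel Bayes' rule. *ICML*, 2022.

[16] Gaussian-rate polynomial approximation for strongly log-concave measures. arXiv:2612.44755.

[17] Learning a distribution can be exponentially easier than learning its score. arXiv:2612.27425.
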